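\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\xa}{\mathbf{a}}
\newcommand{\xe}{\mathbf{e}}
\newcommand{\xA}{\mathcal{A}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xG}{\mathcal{G}}
\newcommand{\Reg}{\mathfrak{R}}

\begin{document}

\title{A Short Regret Analysis for Combinatorial Network
Optimization with Restless Markovian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routing, scheduling and channel allocation all ask for a best set of
edges in a weighted graph. When the weights are independent Markov
chains with unknown dynamics, the CLRMR policy of Gai, Krishnamachari
and Liu learns such a set with regret logarithmic in time, measured
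against the best fixed choice.

We give a short, self-contained proof of their regret bound, constants
included. It rests on an exponential inequality for a single
regenerative cycle. It needs neither an imported concentration theorem
nor the splicing of cycles into one sample path. It also lowers the
required exploration constant by a factor of at least 14.
\end{abstract}

\section{Introduction}

Many network protocols repeatedly select a path, a tree or a matching
so as to optimize a sum of edge weights. The weights measure link
quality, so they fluctuate, they are correlated in time, and they are
seen only on the links in use. A natural model makes each edge a
Markov chain that keeps moving whether or not it is observed.

Gai, Krishnamachari and Liu~\cite{GKL} designed the policy CLRMR for
this model. They measure it by its \emph{regret}, the expected reward
lost relative to the mean reward of the best fixed structure. Their
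main result, \cite[Theorem~2]{GKL}, bounds the regret after $n$ slots
by $Z_3\ln n+Z_4$, with explicit constants.

Their proof splices the regenerative cycles of each edge into a
virtual Markov chain. It applies Lezaud's inequality~\cite{Lezaud} to
every state of that chain, and sums over all combinations of sample
counts of the edges in two structures. It then accounts separately for
the rewards of suboptimal blocks of play, of merged optimal blocks,
and of the last unfinished block.

We replace this argument by two cancellations.
\begin{itemize}
\item The exponential martingale of a Markov chain contains an
eigenvector, which takes the same value at both ends of a cycle. Each
cycle therefore satisfies an exponential inequality with no prefactor,
and these inequalities simply multiply. The one eigenvalue estimate
required follows from $e^x\ge1+x$ and Cauchy--Schwarz.
\item The solution of the Poisson equation telescopes for as long as
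the same structure is played. This converts a count of suboptimal
blocks into a regret bound without looking inside any block.
\end{itemize}
The proof uses only textbook facts about finite Markov chains and
martingales.

We state the theorem under two conventions on which the proof
in~\cite{GKL} also relies: the optimal structure is unique, and all
recorded observations come from regenerative cycles. We show that the
bound of~\cite{GKL} is false if either is dropped.

Section~\ref{sec:related} reviews earlier work and the origins of our
tools. Sections~\ref{sec:model} and~\ref{sec:policy} recall the model
and the policy. Section~\ref{sec:regret} contains the whole proof.
Section~\ref{sec:examples} gives the two counterexamples, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

We group the bandit literature by reward model and then turn to
concentration inequalities.

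\subsection{Temporally i.i.d. rewards}

Logarithmic regret goes back to Lai and Robbins~\cite{LR}, and the
finite-time analysis of upper confidence bounds to Auer \emph{et
al.}~\cite{ACF}. Gai \emph{et al.}~\cite{GKJ} treat combinatorial
actions, and charge each suboptimal play to its least observed edge.
Chen \emph{et al.}~\cite{CWY} and Kveton \emph{et al.}~\cite{KWAS}
define the confidence event edge by edge, which avoids summing over
vectors of sample counts. Our counting step uses both devices.

\subsection{Rested Markovian rewards}

Anantharam \emph{et al.}~\cite[Lemma~2.1]{AVW} show that the expected
reward of a chain up to a stopping time is within a constant of its
stationary value. Moulos bounds such transients by hitting
times~\cite{Mou1}, and applies the exponential martingale of a Markov
chain to rested bandits~\cite{Mou2}. That martingale, and its link
with regeneration, are classical; see Ney and Nummelin~\cite{NN}.

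\subsection{Restless Markovian rewards}

Sampling by regenerative cycles is due to Tekin and
Liu~\cite{TL1,TL2}, whose analysis is extended in~\cite{GKL}. They
assume a strict gap between the best arms and the rest, and warn that
ties may cause too much switching~\cite[Section~II]{TL2}.
Proposition~\ref{prop:ties} confirms this for CLRMR.

Liu \emph{et al.}~\cite{LLZ} analyze a policy with deterministic
epochs by charging a constant to every switch. Hira \emph{et
al.}~\cite{HBAV} use the Poisson equation in studying the regret of
policies that rarely switch. Our last step is this known idea, with
the constant needed to recover the bound of~\cite{GKL}. We know of no
earlier proof of that bound other than the original.

\subsection{Concentration for Markov chains}

Sharp Hoeffding inequalities in terms of the spectral gap are due to
Le\'on and Perron~\cite{LP} and Fan \emph{et al.}~\cite{FJS}.
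Kachaiev~\cite{Kach} recently gave a short proof through an operator
factorization, a rank-one resolvent criterion and Hoeffding's lemma.
Substituting such an inequality for Lezaud's in~\cite{GKL} would still
require the splicing and a correction for the initial distribution.

The eigenvalue estimate \eqref{eq:Lambda} below follows from those
sharp results, so it is not new as a statement. We derive it directly
in two displays, by a discrete-time version of the argument of Guillin
\emph{et al.}~\cite[Theorem~3.1]{GLWY}.

\section{Problem Formulation}\label{sec:model}

There are $N$ edges. Edge $i$ carries an irreducible aperiodic Markov
chain $\{X^i(t),t\ge1\}$ on a finite set $S^i$, with transition matrix
$P^i$, stationary distribution $\pi^i$ and any initial distribution.
The chains are independent, and they move in every slot whatever the
learner does. State $x$ pays $r^i_x\ge0$,\footnote{Nonnegativity is
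implicit in~\cite{GKL}, whose proof discards rewards and uses their
maximum as a bound on their size.} and $\mu^i=\sum_x\pi^i_xr^i_x$.

Let $(P^i)'$ be the adjoint of $P^i$ on $l_2(\pi^i)$. The gap
$\epsilon^i$ is one minus the second largest eigenvalue of
$(P^i)'P^i$, with $\epsilon^i=1$ for a one-state chain. The gaps are
assumed positive, since otherwise the hypothesis of the theorem cannot
be met.

An \emph{arm} is a vector $\xa$ in a finite set
$\xF\subset[0,\infty)^N$. Its support is $\xA_\xa=\{i:a_i\ne0\}$, and
every edge lies in some support. Playing $\xa$ in slot $t$ reveals
$X^\xa(t)=(X^i(t))_{i\in\xA_\xa}$ and earns $R^\xa(X^\xa(t))$, where
$R^\xa(x)=\sum_{i\in\xA_\xa}a_ir^i_{x_i}$. By independence and
aperiodicity, $X^\xa$ is an irreducible chain. We write $P^\xa$ for
its transition matrix and $\Pi^\xa$ for its stationary distribution.

The mean reward of $\xa$ is $\gamma^\xa=\sum_ia_i\mu^i$. Let
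$\gamma^*=\max_\xa\gamma^\xa$ be attained at $\xa^*$, and put
$\Delta_\xa=\gamma^*-\gamma^\xa$. An arm is \emph{suboptimal} if
$\Delta_\xa>0$; we assume there is one. If $\xa(t)$ is the arm played
in slot $t$, the regret is
\[
\Reg(n)=n\gamma^*-\E\sum_{t=1}^nR^{\xa(t)}\bigl(X^{\xa(t)}(t)\bigr).
\]

Let $\xG_t$ be generated by the states of all edges up to slot $t$,
together with any independent randomness used to break ties. Every
$X^i$ and $X^\xa$ is Markov with respect to $(\xG_t)$, and all
stopping times below refer to this filtration.

\section{Policy Design}\label{sec:policy}

CLRMR is shown in Algorithm~\ref{alg}. Let $\zeta^i$ be the first
state observed on edge $i$, and let
$\zeta^\xa=(\zeta^i)_{i\in\xA_\xa}$. Time is divided into
\emph{blocks}. In each block one arm $\xa$ is played until $\zeta^\xa$
has been seen twice. The sub-block SB1 precedes the first visit. The
sub-block SB2 runs from the first visit up to, but not including, the
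second. The slot of the second visit is SB3.

Only SB2 is recorded. The policy keeps the number $m^i$ and the average
$\bar z^i$ of the rewards recorded on edge $i$, and a counter $t_2$ of
SB2 slots.

\begin{algorithm}[h]
\caption{CLRMR~\cite{GKL}, with exploration constant $L$}\label{alg}
\begin{algorithmic}[1]
\State $t_2:=1$; $m^i:=0$ and $\bar z^i:=0$ for all $i$.
\For{$b=1,2,\dots$}
\State If $b\le N$, pick any arm $\xa$ with $b\in\xA_\xa$. Otherwise
pick an arm maximizing the index
\[
I(\xa)=\sum_{i\in\xA_\xa}a_i
\Bigl(\bar z^i+\sqrt{L\ln t_2/m^i}\Bigr).
\]
\State Play $\xa$ for one block. In each slot of SB2, increment $t_2$
and update $m^i$ and $\bar z^i$ for all $i\in\xA_\xa$.
\EndFor
\end{algorithmic}
\end{algorithm}

This is the policy that the text of~\cite{GKL} describes and its proof
analyzes. The pseudocode printed there departs from it in two places.
Its SB2 loop tests the exit condition before the first pass, and so
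never runs; this is evidently a slip. Its initialization records
observations outside regenerative cycles, a variant that we cover in
Section~\ref{sec:init}.

\section{Analysis of Regret}\label{sec:regret}

Table~\ref{tab} lists the parameters of the problem. We abbreviate
\begin{gather*}
v=\frac{r_{\max}^2}{\epsilon_{\min}},\qquad
D=\frac1{\Pi_{\min}}+M_{\max}+1,\\
\ell_n=\frac{4LH^2a_{\max}^2\ln n}{\Delta_{\min}^2}.
\end{gather*}

\begin{table}[h]
\centering\normalsize
\begin{tabular}{|l p{0.60\columnwidth}|}
\hline
$H$, $a_{\max}$: & largest $|\xA_\xa|$, largest $a_i$\\
$S_{\max}$, $r_{\max}$: & largest $|S^i|$, largest $r^i_x$\\
$\epsilon_{\min}$: & smallest $\epsilon^i$\\
$\pi_{\min}$, $\pi_{\max}$: & smallest and largest $\pi^i_x$\\
$\hat\pi_{\max}$: & $\max\{\pi_{\max},1-\pi_{\min}\}$\\
$\Pi_{\min}$: & smallest $\Pi^\xa_x$\\
$\Delta_{\min}$, $\Delta_{\max}$: & smallest and largest positive
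$\Delta_\xa$\\
$\gamma'_{\max}$: & largest mean of a suboptimal arm\\
$M^\xa_{\max}$: & largest mean hitting time from one state of $X^\xa$
to another\\
$M_{\max}$, $M^*_{\max}$: & $\max_\xa M^\xa_{\max}$ and
$M^{\xa^*}_{\max}$\\
$K_n$: & number of blocks that begin by slot $n$ and play a suboptimal
arm\\
\hline
\end{tabular}
\caption{Notation for the analysis}\label{tab}
\end{table}

Besides optional stopping, we use three textbook facts.
\begin{itemize}
\item \emph{Perron--Frobenius.} An irreducible nonnegative matrix has
a positive eigenvector with a positive eigenvalue.
\item \emph{Kac's formula.} In a finite irreducible chain, the mean
return time to a state is the reciprocal of its stationary
probability.
\item \emph{Ville's inequality.} A nonnegative supermartingale
satisfies $\Pr(\sup_bW_b\ge w)\le\E[W_0]/w$ for all $w>0$.
\end{itemize}

We begin with the cost of playing suboptimal arms.

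\begin{theorem}\label{thm:1}
If $L\ge8v$, then for all $n\ge1$,
\begin{gather}
\E[K_n]\le N(\ell_n+2),\label{eq:K}\\
\E\sum_{t=1}^n\Delta_{\xa(t)}\le\Delta_{\max}D\,\E[K_n].
\label{eq:time}
\end{gather}
\end{theorem}

The proof rests on the following inequality for one cycle.

\begin{lemma}\label{lem}
Let $\tau_1\le\tau_2$ be almost surely finite stopping times with
$X^i(\tau_1)=X^i(\tau_2)$, and let $f(x)=r^i_x-\mu^i$. For every real
$\theta$,
\[
\E\Bigl[\exp\sum_{t=\tau_1}^{\tau_2-1}
\Bigl(\theta f(X^i(t))-\frac{v\theta^2}2\Bigr)
\Bigm|\xG_{\tau_1}\Bigr]\le1.
\]
\end{lemma}

\begin{IEEEproof}
We drop the index $i$, and write $\pi(\cdot)$ and $\|\cdot\|$ for the
mean and the norm in $l_2(\pi)$. Perron--Frobenius gives a function
$g>0$ with $\|g\|=1$ and a real number $\Lambda$ such that
\begin{equation}\label{eq:eig}
e^{\theta f}\,Pg=e^{\Lambda}g.
\end{equation}
Let $\sigma=\|g-\pi(g)\|=\sqrt{1-\pi(g)^2}$. Since $\pi(g^2-1)=0$ and
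$\|g\pm1\|^2=2\pm2\pi(g)$, Cauchy--Schwarz gives
\begin{align*}
|\pi(fg^2)|
&=\bigl|\pi\bigl((r-\tfrac12r_{\max})(g^2-1)\bigr)\bigr|\\
&\le\tfrac12r_{\max}\|g-1\|\,\|g+1\|=r_{\max}\sigma.
\end{align*}
By the definition of the gap,
$\|Pg\|^2=\langle g,P'Pg\rangle\le\pi(g)^2+(1-\epsilon)\sigma^2
=1-\epsilon\sigma^2$. Hence, by \eqref{eq:eig} and $e^x\ge1+x$,
\[
1-\epsilon\sigma^2\ge\pi\bigl(g^2e^{2\Lambda-2\theta f}\bigr)
\ge1+2\Lambda-2|\theta|r_{\max}\sigma.
\]
Rearranging and maximizing over $\sigma$, we get
\begin{equation}\label{eq:Lambda}
\Lambda\le|\theta|r_{\max}\sigma-\frac{\epsilon\sigma^2}2
\le\frac{\theta^2r_{\max}^2}{2\epsilon}\le\frac{v\theta^2}2.
\end{equation}

By \eqref{eq:eig} and \eqref{eq:Lambda},
\[
U_k=g(X(k))\exp\sum_{t<k}
\Bigl(\theta f(X(t))-\frac{v\theta^2}2\Bigr)
\]
is a positive supermartingale. Optional stopping gives
$\E[U_{\tau_2}/U_{\tau_1}\mid\xG_{\tau_1}]\le1$, and the two values of
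$g$ in this ratio cancel.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
\emph{Accuracy of the estimates.} Fix an edge $i$, and let $W_b$ be
the value after $b$ blocks of
\[
\exp\bigl(m^i[\theta(\bar z^i-\mu^i)-v\theta^2/2]\bigr).
\]
A block that does not use edge $i$ leaves this value unchanged. A
block that does multiplies it by the exponential in Lemma~\ref{lem},
with $\tau_1$ and $\tau_2$ the two visits to $\zeta^\xa$. So $(W_b)$
is a supermartingale with $W_0=1$. For $s\ge1$ and $\delta>0$, Ville's
inequality with $\theta=\pm\delta/v$ gives
\begin{multline}\label{eq:dev}
\Pr\bigl(\text{after some block, }m^i=s\text{ and }
|\bar z^i-\mu^i|\ge\delta\bigr)\\
\le2e^{-s\delta^2/(2v)}.
\end{multline}

Call a block $b>N$ \emph{bad} if, at its start, some edge has
$|\bar z^i-\mu^i|\ge\sqrt{8v\ln t_2/m^i}$, and \emph{good} otherwise.
These blocks start with distinct values $t_2=u\ge2$, and with
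$1\le m^i\le u$. By \eqref{eq:dev}, the expected number of bad blocks
is at most
\[
N\sum_{u\ge2}\sum_{s=1}^u2u^{-4}=2N\sum_{u\ge2}u^{-3}\le N.
\]

\emph{Number of suboptimal blocks.} Suppose that a good block begins
by slot $n$ and plays a suboptimal arm $\xa$. At its start $t_2\le n$,
and since $L\ge8v$,
\[
\gamma^*\le I(\xa^*)\le I(\xa)
\le\gamma^\xa+2\sum_{i\in\xA_\xa}a_i\sqrt{\frac{L\ln n}{m^i}}.
\]
The least observed edge $i$ of $\xa$ therefore satisfies
$\Delta_{\min}\le2Ha_{\max}\sqrt{L\ln n/m^i}$, that is,
$m^i\le\ell_n$. The block increases the positive integer $m^i$, so
each edge can play this role at most $\ell_n$ times. There are thus at
most $N\ell_n$ such blocks. Adding the first $N$ blocks and the bad
ones proves \eqref{eq:K}.

\emph{Length of the blocks.} Condition on the history through the
first slot of a block. This determines $\xa$, $\zeta^\xa$, and whether
the block is counted in $K_n$. The mean lengths of SB1, SB2 and SB3
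are then at most $M_{\max}$, $1/\Pi_{\min}$ (by Kac's formula) and
$1$. So the blocks counted in $K_n$ have expected total length at most
$D\,\E[K_n]$, which proves \eqref{eq:time}.
\end{IEEEproof}

We now come to the main result. Its second part is
\cite[Theorem~2]{GKL}, with $Z_3\ln n+Z_4$ written out.

\begin{theorem}\label{thm:2}
Let the optimal arm be unique, and put
$Z=\Delta_{\max}D+\gamma'_{\max}M_{\max}+\gamma^*M^*_{\max}$. If
$L\ge8v$, then for all $n\ge1$,
\begin{equation}\label{eq:main}
\Reg(n)\le ZN(\ell_n+2)+\gamma^*M^*_{\max}.
\end{equation}
In particular, if
$L\ge56(H+1)S_{\max}^2r_{\max}^2\hat\pi_{\max}^2/\epsilon_{\min}$,
then
\begin{align}
\Reg(n)\le{}&(\Delta_{\max}D+Z_5)\,N
\Bigl(\ell_n+1+\frac{\pi HS_{\max}}{3\pi_{\min}}\Bigr)\nonumber\\
&+\gamma^*\Bigl(\frac1{\pi_{\min}}+M_{\max}+1\Bigr),\label{eq:GKL}
\end{align}
where $Z_5=\gamma'_{\max}(D-1/\pi_{\max})+\gamma^*M^*_{\max}$ and the
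unadorned $\pi$ is $3.14\ldots$
\end{theorem}

\begin{IEEEproof}
Fix an arm $\xa$. By irreducibility, the map $h\mapsto h-P^\xa h$ has
the constants as its kernel, so its range consists of all functions of
$\Pi^\xa$-mean zero. We can therefore solve
\begin{equation}\label{eq:poisson}
h_\xa-P^\xa h_\xa=\gamma^\xa-R^\xa,\qquad\min h_\xa=0.
\end{equation}
Since $R^\xa\ge0$, the expected decrease of $h_\xa$ in one step of the
chain is at most $\gamma^\xa$. From any state, a zero of $h_\xa$ is
reached in at most $M^\xa_{\max}$ steps on average. Optional stopping
gives
\begin{equation}\label{eq:span}
0\le h_\xa\le\gamma^\xa M^\xa_{\max}.
\end{equation}

Write $h_\xa[t]=h_\xa(X^\xa(t))$. Because $\xa(t)$ is
$\xG_t$-measurable, \eqref{eq:poisson} yields
\[
\Reg(n)=\E\sum_{t=1}^n\Delta_{\xa(t)}
+\E\sum_{t=1}^n\bigl(h_{\xa(t)}[t]-h_{\xa(t)}[t+1]\bigr).
\]
Cut $\{1,\dots,n\}$ into \emph{runs}, the maximal intervals on which
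one arm is played. Over a run of $\xa$ the last sum telescopes, and by
\eqref{eq:span} it is at most $\gamma^\xa M^\xa_{\max}$. There are at
most $K_n$ runs of suboptimal arms, and hence at most $K_n+1$ runs of
$\xa^*$. With \eqref{eq:time}, this gives
\begin{equation}\label{eq:RK}
\Reg(n)\le Z\,\E[K_n]+\gamma^*M^*_{\max},
\end{equation}
and \eqref{eq:main} follows from \eqref{eq:K}.

It remains to compare constants. We have $S_{\max}\hat\pi_{\max}\ge1$,
so the second hypothesis implies $L\ge112v$. Since
$\Pi_{\min}\le\pi_{\max}$, we have $D-1/\pi_{\max}\ge M_{\max}$, so
$Z\le\Delta_{\max}D+Z_5$. Finally,
$\pi HS_{\max}/(3\pi_{\min})\ge1$ and $M^*_{\max}\le M_{\max}$. Thus
\eqref{eq:main} implies \eqref{eq:GKL}.
\end{IEEEproof}

When no bound on $v$ is known, \cite{GKL} takes a positive
nondecreasing sequence $L(n)\to\infty$ and uses $L(n(t_2))$ in the
index. Here $n(t_2)$ is the slot in which the counter reached $t_2$.
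The guarantee for this variant, \cite[Theorem~3]{GKL}, follows as
well.

\begin{theorem}\label{thm:3}
Let the optimal arm be unique, and choose $n_0$ with $L(n_0)\ge8v$.
Then this variant satisfies
\[
\Reg(n)\le Z\bigl(N(\ell_n+2)+n_0\bigr)+\gamma^*M^*_{\max},
\]
where $\ell_n$ is computed with $L=L(n)$.
\end{theorem}

\begin{IEEEproof}
At most $n_0$ blocks start with $t_2\le n_0$. Every other block that
begins by slot $n$ has $8v\le L(n(t_2))\le L(n)$. So the proof of
\eqref{eq:K} gives $\E[K_n]\le N(\ell_n+2)+n_0$. The proofs of
\eqref{eq:time} and \eqref{eq:RK} do not involve $L$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

We now show that neither convention from the introduction can be
removed from \eqref{eq:GKL}. Nothing in this section is needed for the
proofs above.

In both examples, edge~1 has states $0$ and $1$ and pays its state. It
starts in state $1$ and flips with probability $1/4$ in each slot.
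Thus $d$ slots after being in state $1$, its mean is $1/2+2^{-d-1}$.
Every other edge has a single state. We write $\xe_i$ for the $i$-th
unit vector.

\subsection{Several Optimal Arms}

The model in~\cite{GKL} allows ties, and its table defines
$\Delta_{\min}$ as a minimum over $\gamma^\xa\le\gamma^*$. If a tied
arm is included in that minimum, then $\Delta_{\min}=0$ and the bound
says nothing. If it is excluded, Theorem~\ref{thm:1} still holds, but
no logarithmic regret bound does.

\begin{proposition}\label{prop:ties}
Let $\xF=\{\xe_1,\xe_2\}$, and let edge~2 pay $1/2$. For every $L>0$,
$\Reg(n)/\ln n\to\infty$. The same holds if the suboptimal arm
$\xe_2/2$ is added and the first two blocks play $\xe_1$ and $\xe_2$.
\end{proposition}

\begin{IEEEproof}
The added arm never maximizes the index, so we ignore it. Let $V_n$
count the switches from $\xe_1$ to $\xe_2$ by slot $n$, and put
$Y_t=X^1(t)-1/2$. Then
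\[
\Reg(n)=\E\sum_{t\le n:\,\xa(t)=\xe_2}Y_t-\E\sum_{t\le n}Y_t.
\]
The last expectation is at most $1$. Whenever $\xe_2$ is played,
edge~1 was last seen in state $1$. Given the past observations, $Y_t$
then has positive mean, equal to $1/4$ in the first slot of a run.
Hence $\Reg(n)\ge\E[V_n]/4-1$. By Fatou's lemma, it suffices to show
that $V_n/\ln n\to\infty$ almost surely.

We show that the two arms are sampled evenly, as Kalvit and
Zeevi~\cite{KZ} did for tied i.i.d.\ arms. All estimates below hold
almost surely. The recorded cycles of edge~1 are i.i.d., and their
lengths have geometric tails. The law of the iterated logarithm gives
$\bar z^1-1/2=o(\sqrt{\ln t_2/m^1})$; this is trivial if $m^1$ stays
bounded. So for $j=1,2$,
\[
I(\xe_j)=\tfrac12+(1+o(1))\sqrt{L\ln t_2/m^j},
\]
and $\xe_j$ is chosen only when $m^j\le(1+o(1))m^{3-j}$.

By Borel--Cantelli, block $b$ has length $O(\ln b)=O(\ln t_2)$. It
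follows that $m^1\sim m^2\sim t_2/2$ and that $n=O(t_2\ln t_2)$. One
of $m^1$ and $m^2$ is constant during a run, so every run ends, and
$\ln t_2$ grows by $o(1)$ per run. Therefore $\ln n=o(V_n)$.
\end{IEEEproof}

\subsection{Initialization without Regeneration}\label{sec:init}

The pseudocode of~\cite{GKL} replaces the first $N$ blocks by
\emph{rounds}. Round $b$ plays an arm $\xa$ containing edge $b$ until
the first visit to $\zeta^\xa$, and records every slot. This preserves
the coefficient of $\ln n$, but not the additive constant.

\begin{proposition}\label{prop:init}
Let $p$ be the smallest positive transition probability of any edge,
and let $C=(e^2/p)^{S_{\max}}$. With this initialization,
\eqref{eq:main} holds with $\ell_n+2$ replaced by $\ell_n+1+C^N$,
whereas \eqref{eq:GKL} can fail.
\end{proposition}

\begin{IEEEproof}
The event in \eqref{eq:dev} is empty unless $\delta\le r_{\max}$. So
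we need only $|\theta|\le r_{\max}/v$, for which $|\theta f|\le1$ and
$\Lambda\le1$. Then \eqref{eq:eig} gives $P_{xy}\,g(y)\le e^2g(x)$,
and irreducibility gives $\max g/\min g\le C$. Lemma~\ref{lem}
therefore holds for unequal endpoints with $C$ in place of $1$.

It follows that $\E[W_N]\le C^N$, and $(W_b)_{b\ge N}$ is still a
supermartingale. The expected number of bad blocks is now at most
$NC^N$. A round has mean length at most $D$, so the rest of the proof
is unchanged.

For the failure of \eqref{eq:GKL}, let edge~2 pay $0.45$ and let edges
$3,\dots,N$ pay $0$. There are $N$ arms, and round $b$ plays the
$b$-th. The first two are $\xe_1$, which is optimal, and $\xe_2$. For
$b\ge3$, the $b$-th arm is $(\xe_1+\xe_b)/N$ if $b$ is odd and
$\xe_b/N$ if $b$ is even. The threshold for $L$ does not depend on
$N$. Fix any $L$ above it and let $N\to\infty$.

Each odd round $b\ge3$ begins two slots after edge~1 was seen in state
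$1$. On that edge it records a single one and, on average,
$\frac38\cdot4=\frac32$ zeros. These rounds are i.i.d. So at the end
of the initialization $m^1\ge N/2$, and $\bar z^1\to2/5$ in
probability.

Suppose that $\bar z^1\le0.41$ at that time and that $N$ is large. Up
to slot $N^2$, the index of $\xe_2$ then exceeds $0.45$ and all other
indices are below $0.45$. So each of the slots $2,\dots,N^2$ pays at
most $0.45$. Rewards never exceed $1$, and hence
$\Reg(N^2)\ge(0.05-o(1))N^2$. The right side of \eqref{eq:GKL} at
$n=N^2$ is only $O(N\ln N)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

The regret bound for CLRMR follows from an eigenvector that cancels
over each cycle and a Poisson solution that telescopes over each run.
The argument shows that $L\ge8r_{\max}^2/\epsilon_{\min}$ suffices,
whatever the sizes of the arms and the state spaces. This accounts in
part for the observation in~\cite{GKL} that values of $L$ well below
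the threshold given there perform well in simulation.

As in~\cite{GKL}, the benchmark is the best fixed arm, and the
constants $1/\Pi_{\min}$ and $M_{\max}$ can be exponential in $H$.
Lemma~\ref{lem} asks only that the edge in question return to its own
starting state. It may therefore be useful for policies that do not
wait for all edges of an arm to regenerate together.

\begin{thebibliography}{99}

\bibitem{GKL} Y.~Gai, B.~Krishnamachari, and M.~Liu, ``Online learning
for combinatorial network optimization with restless Markovian
rewards,'' in \emph{Proc. IEEE SECON}, 2012. Numbering follows
arXiv:1109.1606.

\bibitem{Lezaud} P.~Lezaud, ``Chernoff-type bound for finite Markov
chains,'' \emph{Ann. Appl. Probab.}, vol.~8, pp.~849--867, 1998.

\bibitem{LR} T.~L. Lai and H.~Robbins, ``Asymptotically efficient
adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6,
pp.~4--22, 1985.

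\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time
analysis of the multiarmed bandit problem,'' \emph{Mach. Learn.},
vol.~47, pp.~235--256, 2002.

\bibitem{GKJ} Y.~Gai, B.~Krishnamachari, and R.~Jain, ``Combinatorial
network optimization with unknown variables: Multi-armed bandits with
linear rewards and individual observations,'' \emph{IEEE/ACM Trans.
Netw.}, vol.~20, 2012.

\bibitem{CWY} W.~Chen, Y.~Wang, and Y.~Yuan, ``Combinatorial
multi-armed bandit: General framework and applications,'' in
\emph{Proc. ICML}, 2013.

\bibitem{KWAS} B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari,
``Tight regret bounds for stochastic combinatorial semi-bandits,'' in
\emph{Proc. AISTATS}, 2015.

\bibitem{AVW} V.~Anantharam, P.~Varaiya, and J.~Walrand,
``Asymptotically efficient allocation rules for the multiarmed bandit
problem with multiple plays, Part II: Markovian rewards,'' \emph{IEEE
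Trans. Automat. Control}, vol.~32, pp.~977--982, 1987.

\bibitem{Mou1} V.~Moulos, ``A Hoeffding inequality for finite state
Markov chains and its applications to Markovian bandits,''
arXiv:2001.01199, 2020.

\bibitem{Mou2} V.~Moulos, ``Finite-time analysis of round-robin
Kullback-Leibler upper confidence bounds for optimal adaptive
allocation with multiple plays and Markovian rewards,''
arXiv:2001.11201, 2020.

\bibitem{NN} P.~Ney and E.~Nummelin, ``Markov additive processes I.
Eigenvalue properties and limit theorems,'' \emph{Ann. Probab.},
vol.~15, 1987.

\bibitem{TL1} C.~Tekin and M.~Liu, ``Online learning in opportunistic
spectrum access: A restless bandit approach,'' in \emph{Proc. IEEE
INFOCOM}, 2011.

\bibitem{TL2} C.~Tekin and M.~Liu, ``Online learning of rested and
restless bandits,'' arXiv:1102.3508, 2011.

\bibitem{LLZ} H.~Liu, K.~Liu, and Q.~Zhao, ``Learning in a changing
world: Restless multi-armed bandit with unknown dynamics,''
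arXiv:1011.4969, 2010.

\bibitem{HBAV} T.~Hira, V.~Boone, U.~Ayesta, and I.~M. Verloop,
``Learning in Markovian bandits with non-observable states and
constrained decision epochs,'' arXiv:2606.27448, 2026.

\bibitem{LP} C.~A. Le\'on and F.~Perron, ``Optimal Hoeffding bounds
for discrete reversible Markov chains,'' \emph{Ann. Appl. Probab.},
vol.~14, pp.~958--970, 2004.

\bibitem{FJS} J.~Fan, B.~Jiang, and Q.~Sun, ``Hoeffding's inequality
for general Markov chains and its applications to statistical
learning,'' \emph{J. Mach. Learn. Res.}, vol.~22, no.~139, 2021.

\bibitem{Kach} O.~Kachaiev, ``A short operator proof of Hoeffding
inequalities for Markov chains,'' arXiv:2609.23098, 2026.

\bibitem{GLWY} A.~Guillin, C.~L\'eonard, L.~Wu, and N.~Yao,
``Transportation-information inequalities for Markov processes,''
\emph{Probab. Theory Related Fields}, vol.~144, 2009.
arXiv:0706.4193.

\bibitem{KZ} A.~Kalvit and A.~Zeevi, ``A closer look at the worst-case
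behavior of multi-armed bandit algorithms,'' in \emph{Proc. NeurIPS},
2021.

\end{thebibliography}

\end{document}
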